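\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\Tx}{\mathbf{T}_x}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Gaussian deviation bounds with the design-optimal variance for Bregman calibration in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Poisson sampling, Bregman calibration with the contrast-entropy generator is known to be asymptotically normal with the design-optimal variance $V$, provided that the dimension is fixed and fourth moments are bounded. We strengthen this limit theorem to a finite-sample bound that holds for every survey variable. The contrast-entropy dual objective is an exact log-likelihood ratio of Poisson designs, and we use it to build an additional constraint on the weights. When the inclusion probabilities are at most $1/2$, the resulting estimator has error at most $(1+o(1))\{2V\log(3/\alpha)\}^{1/2}$ with probability $1-\alpha$. No condition is placed on the outcome. For $p$ auxiliary variables with regular tails, the bound holds with the variance of the best $s$-variable regression estimator whenever $s\log(ep/s)+\log(1/\alpha)$ is of smaller order than the sample size. The estimator keeps the asymptotic expansion of Bregman calibration, and no estimator improves the leading constant as $\alpha\to0$. Without auxiliary variables the $o(1)$ term is absent. The bound extends to stratified simple random and rejective sampling.
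\end{abstract}

\section{Introduction}

Calibration weighting is the standard way to bring known population totals into a survey estimator. The design weights are changed as little as possible, subject to reproducing those totals \citep{deville}. Among the regression estimators that arise as first-order approximations, the one with the smallest design variance is that of \citet{montanari}.

Building on \citet{kwon}, \citet{kkq}, hereafter KKQ, measure the change in the weights by a Bregman divergence. Their main theorem (Theorem 4.1) shows that the estimator is asymptotically normal and equivalent to a regression estimator whose coefficient depends on the generator. Under Poisson sampling, the contrast-entropy generator gives the optimal coefficient.

This optimality concerns a fixed confidence level, a fixed number of auxiliary variables, and outcomes with bounded fourth moments. It does not control the damage done by a few large units. Even under those conditions, the error can be $n^{1/4}$ standard errors with probability about $n^{-2}$, where $n$ is the expected sample size (Example~\ref{ex}). For independent and identically distributed (i.i.d.) data, the mean can be estimated with Gaussian accuracy assuming only a finite variance \citep{catoni,lee}. Those results involve neither auxiliary totals nor the finite population correction, and both enter the design-optimal variance.

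In this paper we construct a \emph{guarded} Bregman calibration estimator $\wh\theta$ of the total $\theta$ such that, for every survey variable,
\begin{equation}\label{eq:intro}
\Pp\Bigl\{|\wh\theta-\theta|>(1+o(1))\sqrt{2V_s\log(3/\alpha)}\Bigr\}\le\alpha .
\end{equation}
Here $V_s$ is the smallest design variance of a regression estimator that uses $s$ of the $p$ auxiliary variables. It is not known to the statistician, and the $o(1)$ term does not depend on the outcome.

We make four contributions. First, we prove a maximal inequality for the contrast-entropy dual objective. It yields an estimator with an exact Gaussian tail bound at the Horvitz--Thompson variance, for all population sizes and all confidence levels. Second, we prove \eqref{eq:intro} under one condition on the sampling frame, which for regular auxiliary variables reads $s\log(ep/s)+\log(1/\alpha)=o(n)$. Third, we show that the same estimator has the expansion and the normal limit of KKQ in this range of dimensions, with a Lindeberg condition in place of fourth moments. Fourth, we show that the constant in \eqref{eq:intro} is optimal among all estimators as $\alpha\to0$, and we extend the bound to fixed-size designs.

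Section~\ref{sec:set} fixes the notation. Section~\ref{sec:method} constructs the estimator and relates it to earlier work. Section~\ref{sec:theory} gives the main results, Section~\ref{sec:fixed} treats fixed-size designs, and Section~\ref{sec:disc} discusses limitations. The proofs are in the supplementary material at the end.

\section{Setting and preliminary}\label{sec:set}

The population $U=\{1,\dots,N\}$ carries fixed values $(\bx_i,y_i)$, where $\bx_i\in\R^p$ is known for every unit. Let $\theta=\sum_Uy_i$ and $\Tx=\sum_U\bx_i$. We observe $y_i$ on the sample $S=\{i:\delta_i=1\}$, and write
\[
\pi_i=\Pp(\delta_i=1),\qquad n=\sum_U\pi_i,\qquad d_i=1/\pi_i,\qquad c_i=d_i-1 .
\]
Probabilities refer to the design and to any auxiliary randomization. The letter $C$ denotes absolute constants.

\begin{assumption}[Design]\label{ass}
The $\delta_i$ are independent, and $0<\pi_i\le1/2$ for all $i$.
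\end{assumption}

Units selected with certainty can be set aside and their values added to the estimate. For $e\in\R^N$, the variance of $\sum_Sd_ie_i$ is
\[
V(e)=\sum_Uc_ie_i^2 .
\]
Let $e_i(\bbeta)=y_i-\bx_i^\top\bbeta$. For $1\le s\le p$, let $\Theta_s$ be the set of vectors with at most $s$ nonzero entries, and put
\[
V_s=\min_{\bbeta\in\Theta_s}V\{e(\bbeta)\},\qquad k=s\log(ep/s).
\]
We write $\bbeta^*$ for a minimizer and $e^*=e(\bbeta^*)$. The design-optimal variance is $V_p$.

We work on the scale of totals. The contrast entropy is $G(w)=(w-1)\log(w-1)-w\log w$ for $w\ge1$. The calibration cost of a weight vector is
\[
D(w)=\sum_SD_G(w_i\,\|\,d_i),\qquad D_G(w\,\|\,d)=G(w)-G(d)-G'(d)(w-d).
\]
The Bregman calibration estimator is $\wh\theta_{\rm BC}=\sum_S\wh w_iy_i$, where $\wh w$ solves
\begin{equation}\label{eq:bc}
\min_w D(w)\quad\text{subject to}\quad\sum_Sw_i\bx_i=\Tx .
\end{equation}
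By the \emph{KKQ conditions} we mean the following: $s=p$ is fixed; the $\pi_i$ are uniformly of order $n/N$; $N^{-1}\sum_U\bx_i\bx_i^\top$ has a positive definite limit; the average fourth moment of $(\bx_i,y_i)$ is bounded; and, to exclude a degenerate limit, $V_p\asymp N^2/n$. In this setting Theorem 4.1 of KKQ gives
\begin{equation}\label{eq:kkq}
\wh\theta_{\rm BC}=\Tx^\top\bbeta^*+\sum_Sd_ie_i^*+o_p(V_p^{1/2}).
\end{equation}

\begin{example}\label{ex}
Let $N=n^3$, $\pi_i=n^{-2}$, $\bx_i=1$, $y_1=N^{1/4}$, and $y_i=(-1)^i$ for $i\ge2$. The KKQ conditions hold, and $V_p\sim n^5$. For every generator, calibration gives $N$ times the sample mean. Given $\delta_1=1$, the error is $n^{11/4}\{1+o_p(1)\}$. So with probability about $n^{-2}$ the error is $n^{1/4}$ standard errors. The Gaussian quantile at this level is about $2(\log n)^{1/2}$.
\end{example}

\section{Guarded Bregman calibration framework}\label{sec:method}

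\subsection{Likelihood structure of the dual}

Since $G'(w)=\log(1-1/w)$, direct minimization gives, for $v>\log(1-\pi_i)$,
\begin{equation}\label{eq:L}
L_i(v):=\min_{w\ge1}\{D_G(w\,\|\,d_i)+vw\}=\log\{1+d_i(e^v-1)\}.
\end{equation}
Hence the Lagrange dual function for calibration on a single variable $\phi\in\R^N$ is
\[
\ell_\phi(u)=\sum_SL_i(u\phi_i)-u\sum_U\phi_i .
\]

\begin{lemma}[Maximal inequality]\label{lem:max}
Let the $\delta_i$ be independent with $0<\pi_i<1$. Let $\bar u>0$ satisfy $\bar u\phi_i>\log(1-\pi_i)$ for all $i\in U$. For $0\le u\le\bar u$, $\exp\{\ell_\phi(u)\}$ is the likelihood ratio of the Poisson design with probabilities $\pi_i(u)=1-(1-\pi_i)e^{-u\phi_i}$ to the actual design. Moreover, for every $r>0$,
\[
\Pp\Bigl\{\max_{0\le u\le\bar u}\ell_\phi(u)\ge r\Bigr\}\le e^{-r}.
\]
\end{lemma}

Thus maximizing over the multiplier costs nothing in the tail bound. The likelihood identity is specific to the contrast entropy, because \eqref{eq:L} is the only solution of $1-\pi_i+\pi_ie^{L_i(v)}=e^v$.

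\subsection{A guard interval from the Bregman ball}

Fix $r>0$. For a variable $e$ observed on $S$, define
\begin{equation}\label{eq:J}
J_+(e)=\min_{w:\,D(w)\le r}\biggl[\sum_Sw_ie_i+\Bigl\{\frac{r+3D(w)}2\sum_Sw_ic_ie_i^2\Bigr\}^{1/2}\biggr],\qquad J_-(e)=-J_+(-e).
\end{equation}
The ball $\{D\le r\}$ is compact, so both numbers are finite. Each weight vector in the ball supplies an estimate of the total and an estimate of its variance, and $J_+$ is the smallest of the upper limits formed from them.

\begin{lemma}[Primal--dual form]\label{lem:dual}
Suppose that $0<\pi_i\le1/2$ for all $i$. For every sample and every $e$,
\begin{equation}\label{eq:dual}
\begin{gathered}
J_+(e)=\inf_{t>0}\ \sup_{0<u\le4/3}\Psi(e;t,u),\\
\Psi(e;t,u)=\frac1{ut}\Bigl[\sum_SL_i\bigl\{u(te_i+c_it^2e_i^2/2)\bigr\}-(1-u)r\Bigr].
\end{gathered}
\end{equation}
Furthermore, $J_-(e)\le J_+(e)$.
\end{lemma}

The last assertion is the central deterministic fact of the paper. It says that the upper and lower restrictions obtained from all candidate scales $t$ are compatible, so the true scale need not be estimated.

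\begin{theorem}[Exact Gaussian bound]\label{thm:exact}
Under Assumption~\ref{ass}, for every $N$, every $e\in\R^N$ and every $r>0$,
\[
\Pp\Bigl\{J_+(e)>\sum_Ue_i+\sqrt{2rV(e)}\Bigr\}\le e^{-r},\qquad
\Pp\Bigl\{J_-(e)<\sum_Ue_i-\sqrt{2rV(e)}\Bigr\}\le e^{-r}.
\]
\end{theorem}

With probability at least $1-2e^{-r}$, every point of the nonempty interval $[J_-,J_+]$ is therefore within $\{2rV(e)\}^{1/2}$ of the total. This is an interval of accurate estimates; it is not a confidence interval.

\subsection{The guarded estimator}\label{sec:est}

To use the auxiliary variables, we apply Theorem~\ref{thm:exact} to the residuals of a robust pilot fit. Fix $r\ge1$ and $0<\varepsilon\le1/2$. Let $B$ be the smallest odd integer not below $C_0(k+r)/\varepsilon$, where $C_0\ge2$ is an absolute constant fixed in the proof of Lemma~\ref{lem:pilot}.

\paragraph{Step 1: thinning.} Put $q_i=\varepsilon\pi_i/B$, and define $\pi_i^0$ by $1-\pi_i=(1-\pi_i^0)(1-q_i)^B$. For each $i\in S$, draw $(\delta_{i0},\dots,\delta_{iB})$ from the law of independent Bernoulli variables with means $(\pi_i^0,q_i,\dots,q_i)$, conditioned on not all being zero. For $i\notin S$ set them to zero. Unconditionally, the sets $S_j=\{i:\delta_{ij}=1\}$, $0\le j\le B$, are independent Poisson samples, all contained in $S$. A superscript $0$ marks quantities computed with $\pi^0$. Since $1-\varepsilon\pi_i\le(1-q_i)^B\le1$,
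\begin{equation}\label{eq:thin}
c_i\le c_i^0\le c_i/(1-\varepsilon).
\end{equation}

\paragraph{Step 2: pilot fit.} For $1\le j\le B$ let $Q_j(\bbeta)=\sum_{S_j}c_ie_i(\bbeta)^2/q_i$. Let $\wt\bbeta$ minimize, over $\Theta_s$,
\[
R(\bbeta)=\sup_{\bbeta'\in\Theta_s}M(\bbeta,\bbeta'),\qquad M(\bbeta,\bbeta')=\operatorname*{median}_{1\le j\le B}\{Q_j(\bbeta)-Q_j(\bbeta')\}.
\]
If there is no minimizer, take $\wt\bbeta=\bm0$. Put $\wt e=e(\wt\bbeta)$.

\paragraph{Step 3: guard.} Compute \eqref{eq:J} from the sample $S_0$ and the probabilities $\pi^0$, and set
\[
\mathcal J=\Tx^\top\wt\bbeta+[J_-^0(\wt e),J_+^0(\wt e)].
\]
Add the constraint $\sum_Sw_iy_i\in\mathcal J$ to \eqref{eq:bc}. If this problem is feasible, let $\wh\theta=\sum_Sw_iy_i$ at its solution. By strict convexity, $\wh\theta$ is then the point of $\mathcal J$ nearest to $\wh\theta_{\rm BC}$. If it is infeasible, as is typical when $p>n$, use the debiased prediction form
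\[
\wh\theta=\Tx^\top\wt\bbeta+\sum_{S_0}\wt w_i\wt e_i,
\]
where $\wt w$ minimizes $D^0(w)$ subject to $\sum_{S_0}w_i\wt e_i\in[J_-^0,J_+^0]$. These weights always exist and have cost at most $r$. Indeed, as $w$ ranges over the ball, $\sum_{S_0}w_i\wt e_i$ ranges over an interval whose minimum is at most $J_+^0$ and whose maximum is at least $J_-^0$.

In both cases $\wh\theta\in\mathcal J$. Our results hold for all points of $\mathcal J$ simultaneously.

\subsection{Related work and structural distinctions}

\paragraph{Survey sampling.} The contrast entropy and its first-order optimality are due to \citet{kwon} and KKQ. Earlier design-based likelihoods for finite populations include those of \citet{hartley} and \citet{chen}. Exponential inequalities for the Horvitz--Thompson estimator, such as those of \citet{bertail} and \citet{chauvet}, depend on the magnitudes of the weighted values and not only on the design variance. \citet{beaumont} curb influential units through their conditional bias. \citet{an} use sample splitting to prove oracle equivalence and asymptotic normality for general model-assisted estimators. We know of no earlier bound of the form \eqref{eq:intro} for unrestricted outcomes.

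\paragraph{Heavy-tailed mean estimation.} For i.i.d. data, \citet{catoni} obtained the constant $\sqrt2$ when the variance is known. The linear-plus-quadratic argument of $L_i$ in \eqref{eq:dual} is modeled on his influence function. \citet{lee} removed the need to know the variance, up to a factor $1+o(1)$ as $\alpha\to0$. \citet{parys} derive optimal estimators for moment classes by convex analysis. Intersecting intervals indexed by an unknown parameter is a device of Lepski's, used for means by \citet{dllo}. The new difficulty here is that the bound must contain $\sum_U(d_i-1)e_i^2$, which can be half of the with-replacement quantity $\sum_Ud_ie_i^2$, and one construction must serve all the unequal $\pi_i$. Lemma~\ref{lem:pair} resolves this.

\paragraph{Tools.} Lemma~\ref{lem:max} is a design-based analogue of the inequality of \citet{ming} for optimized products of independent e-values. We borrow their idea of combining monotonicity with stopping, and implement it through the Margulis--Russo derivative formula. The pilot is the minimax median-of-means estimator of \citet{lecue}, and its analysis follows the Vapnik--Chervonenkis argument of \citet{depersin}. The prior in our lower bound is suggested by the equality case of the bound of \citet{godambe}.

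\section{Finite-sample and asymptotic properties}\label{sec:theory}

\subsection{Deviation bound}

Some condition on the auxiliary variables is needed, since a column concentrated on a few units may not be seen in the sample at all. For $\bb$ with $\bx_i^\top\bb$ not identically zero, let $f_i(\bb)=c_i^{1/2}\bx_i^\top\bb/\{\sum_Uc_j(\bx_j^\top\bb)^2\}^{1/2}$. Define
\[
\Omega(m)=\sup_{\bb:\ \|\bb\|_0\le2s}\ \sum_Uf_i(\bb)^2\min\{1,\,m\,d_if_i(\bb)^2\}.
\]
This function depends only on the frame. It is nondecreasing, and $\Omega(am)\le a\Omega(m)$ for $a\ge1$.

\begin{theorem}\label{thm:main}
There are absolute constants $\varepsilon_0,C>0$ with the following property. Suppose that Assumption~\ref{ass} holds, $r\ge1$, $0<\varepsilon\le\varepsilon_0$ and $\Omega(k+r)\le\varepsilon^6$. Then, for every $y\in\R^N$,
\[
\Pp\Bigl\{\sup_{\vartheta\in\mathcal J}|\vartheta-\theta|>(1+C\varepsilon)\sqrt{2rV_s}\Bigr\}\le3e^{-r}.
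\]
\end{theorem}

Taking $r=\log(3/\alpha)$ gives \eqref{eq:intro} whenever $\Omega(k+r)\to0$. No regression model is assumed, and the full regression coefficient need not be sparse.

\begin{remark}[The condition on the frame]\label{rem:frame}
We have $\Omega(m)\le m\sup_{\bb}\sum_Ud_if_i^4$. Under the KKQ conditions this is $O(m/n)$, so the theorem applies for $\log(1/\alpha)=o(n)$, with no use of the conditions on $y$.

For growing dimension, let the $\pi_i$ be of order $n/N$, and let the $\bx_i$ be independent centered Gaussian vectors whose covariance has eigenvalues bounded above and below. Suppose that $k=o(n)$, and fix $0<\gamma<1$. The usual singular value bounds, with a union bound over supports and subsets of rows, show that with probability tending to one the $\lceil\gamma N\rceil$ largest $f_i^2$ sum to $O\{k/N+\gamma\log(e/\gamma)\}$, uniformly in $\bb$. The other $f_i^2$ are at most $1/(\gamma N)$ and contribute $O\{m/(\gamma n)\}$. Hence $\Omega(k+r)\to0$ in probability if $k+r=o(n)$. This covers $s=p=o(n)$, and also $\log p=o(n)$ with $s$ fixed.
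\end{remark}

\subsection{Expansion and asymptotic normality}

The guard costs nothing to first order. For $V(e)>0$, let
\[
\Lambda(e)=\frac1{V(e)}\sum_Uc_ie_i^2\min\bigl[1,\{r/V(e)\}^{1/2}c_i|e_i|\bigr],
\]
and define the variance estimator $\wh V=\sum_{S_0}d_i^0c_i^0\wt e_i^{\,2}$.

\begin{theorem}\label{thm:clt}
Consider a sequence of problems satisfying the conditions of Theorem~\ref{thm:main}, with $V_s>0$, $\varepsilon\to0$, $r^{1/2}\Lambda(e^*)\to0$ and $r\Omega(r)\to0$. Then, for any choice of $\wh\theta\in\mathcal J$,
\[
V_s^{-1/2}(\wh\theta-\theta)\xrightarrow{d}N(0,1),\qquad\wh V/V_s\xrightarrow{p}1 .
\]
If in addition $V_s/V_p\to1$, which is automatic for $s=p$, then
\begin{equation}\label{eq:exp}
\wh\theta=\Tx^\top\bbeta^*+\sum_Sd_ie_i^*+o_p(V_s^{1/2}).
\end{equation}
\end{theorem}

For fixed $r$, the condition on $\Lambda$ is a Lindeberg condition on the oracle residuals, and the condition $r\Omega(r)\to0$ is automatic. Under the KKQ conditions, $\Lambda(e^*)=O\{(r/n)^{1/2}\}$, and the theorem applies for all $r=o(n^{1/2})$. Comparing \eqref{eq:exp} with \eqref{eq:kkq} then gives $\wh\theta-\wh\theta_{\rm BC}=o_p(V_p^{1/2})$.

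\begin{remark}[Exact agreement with Bregman calibration]
Fix $\eta>0$ and widen $\mathcal J$ by $\eta(e^{-r}\wh V)^{1/2}$ at each end. Given the pilot, $\wh V$ is unbiased for $V^0(\wt e)$. By Markov's inequality, Theorem~\ref{thm:main} then holds with factor $1+C(\varepsilon+\eta)$ and probability $4e^{-r}$. For fixed $r$ and $\varepsilon\to0$, under the KKQ conditions, the added constraint is now inactive with probability tending to one. The guarded weights then equal those of KKQ.
\end{remark}

\subsection{Optimality among all estimators}

Let $z_\alpha$ be the upper $\alpha/2$ quantile of $N(0,1)$.

\begin{theorem}\label{thm:lower}
Consider any sequence of designs with $0<\pi_i\le1/2$, $\E(\delta_i\delta_j)\le\pi_i\pi_j$ for $i\ne j$, and $n\to\infty$, together with any auxiliary variables. Let $\alpha\le1/2$ satisfy $\log(1/\alpha)=o(n)$, and fix $0<\kappa<1$. For all large $n$, every estimator $\check\theta$, randomized or not, satisfies
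\[
\sup_{y\in\R^N}\Pp\bigl\{|\check\theta-\theta|>\kappa z_\alpha V_s^{1/2}\bigr\}>\alpha .
\]
\end{theorem}

Since $z_\alpha\sim\{2\log(3/\alpha)\}^{1/2}$ as $\alpha\to0$, Theorems~\ref{thm:main} and \ref{thm:lower} match. On every frame with $\Omega(k+r)\to0$, they identify the best uniform guarantee, including its constant.

\begin{remark}[Why restrictions are needed]\label{rem:need}
(i) The sample is empty with probability at least $4^{-n}$. Outcomes $y_i=\bx_i^\top\bb$ with $\bb\in\Theta_s$ have $V_s=0$. So if $\Tx\ne\bm0$, no bound proportional to $V_s^{1/2}$ can hold for $\alpha<4^{-n}/2$.

(ii) KKQ allow any design whose pairwise covariances are $O(n/N^2)$. One such design takes the empty sample with probability $1/n$ and a Bernoulli sample otherwise. For it, the argument in (i) excludes every $\alpha<1/(2n)$.

(iii) Some upper bound on $\pi_i$ is necessary in Theorem~\ref{thm:exact}. Let $\pi_i=\pi$ and $c=1/\pi-1$, and compare $e\equiv0$ with $e\equiv1$. For $r<N/(2c)$ the two target intervals are disjoint. The empty sample then forces $(1-\pi)^N/2\le2e^{-r}$. Letting $N\to\infty$ gives $-2c\log(1-\pi)\ge1$, which is false for $\pi\ge0.72$.
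\end{remark}

\section{Extension to fixed-size designs}\label{sec:fixed}

Partition $U$ into strata $U_1,\dots,U_H$. Let $0<\pi_i\le1/2$ be working probabilities such that each $n_h=\sum_{U_h}\pi_i$ is an integer. Stratified rejective sampling is Poisson sampling conditioned on $|S\cap U_h|=n_h$ for all $h$. Stratified simple random sampling is the case $\pi_i=n_h/|U_h|$. We define $V_s$ and $\Omega$ from the working probabilities.

\begin{proposition}\label{prop}
Under this design, suppose that $r\ge1$, $0<\varepsilon\le\varepsilon_0$, $\Omega(k+r)\le\varepsilon^6/2$ and $\min_hn_h\ge8(r+\log H)/\varepsilon^2$. Then Section~\ref{sec:est}, applied to a suitable random subsample of $S$, gives an estimator such that, for every $y\in\R^N$,
\[
\Pp\bigl\{|\wh\theta-\theta|>(1+C\varepsilon)\sqrt{2rV_s}\bigr\}\le4e^{-r}.
\]
\end{proposition}

For stratified simple random sampling, let $\bx_i$ include the stratum indicators. The difference estimator with residuals $e$ has variance
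\[
\sum_h\frac{|U_h|}{|U_h|-1}\sum_{U_h}c_i(e_i-\bar e_h)^2\ \ge\ V_p,
\]
where $\bar e_h$ is the stratum mean. Thus with $s=p$ the bound holds with the optimal variance of the fixed-size design itself. Theorem~\ref{thm:lower} also covers this design.

\section{Discussion}\label{sec:disc}

KKQ single out the contrast entropy by its curvature at the design weights. Its global form also matters: it makes the dual an exact likelihood ratio. This extends design-optimality from the central limit scale to error probabilities as small as $e^{-o(n)}$, and from regular outcomes to all outcomes.

The results have limits. They concern Poisson and conditional Poisson designs with probabilities at most $1/2$, whereas the expansion of KKQ holds for more designs. Remark~\ref{rem:need} shows that restrictions of both kinds are unavoidable, but we have not located the exact threshold between $1/2$ and $0.72$. The guarded weights depend on the outcome, on $r$, and on auxiliary randomization. The exponent $6$ and the absolute constants have not been optimized, and we report no numerical study.

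The guard requires only the two scalar optimizations in \eqref{eq:dual}, but we claim no efficient algorithm for the pilot. Any other predictor fitted on $S_1,\dots,S_B$ may be substituted. Theorem~\ref{thm:exact} then gives the Gaussian bound with that predictor's residual variance divided by $1-\varepsilon$.

\appendix
\section{Supplementary material: technical proofs}

\subsection{Proof of Lemma~\ref{lem:max}}

The condition on $\bar u$ gives $0<\pi_i(u)<1$. Also
\[
\frac{\pi_i(u)}{\pi_i}=\exp\{L_i(u\phi_i)-u\phi_i\},\qquad\frac{1-\pi_i(u)}{1-\pi_i}=\exp(-u\phi_i).
\]
So $M_u=\exp\{\ell_\phi(u)\}$ is the stated likelihood ratio. It is smooth in $u$, and $M_0=1$. Write $\Pp_u$ for the design with probabilities $\pi_i(u)$. Let $\tau$ be the first $u\in[0,\bar u]$ with $M_u\ge e^r$, with $\tau=\infty$ if there is none, and let $A_u=\{\tau>u\}$.

Changing $\delta_i$ from $0$ to $1$ multiplies every $M_v$ by $\exp\{L_i(v\phi_i)\}$. This factor is at least one if $\phi_i\ge0$, and at most one if $\phi_i\le0$. Hence the indicator of $A_u$ is nonincreasing in $\delta_i$ in the first case and nondecreasing in the second. The derivative of $\pi_i(v)$ has the sign of $\phi_i$. Since $\Pp_v(A_u)$ is affine in each $\pi_i(v)$, it follows that $v\mapsto\Pp_v(A_u)$ is nonincreasing. Therefore
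\[
\E\bigl(M_u'\,\mathbf 1_{A_u}\bigr)=\frac{\partial}{\partial v}\Pp_v(A_u)\Big|_{v=u}\le0 .
\]
Now $M_{\tau\wedge\bar u}=1+\int_0^{\bar u}M_u'\mathbf 1_{A_u}\,du$, and the sample space is finite. Thus $e^r\Pp(\tau\le\bar u)\le\E M_{\tau\wedge\bar u}\le1$. \qed

\subsection{An inequality for two scales}

For $c\ge1$, put $\rho=1/c\in(0,1]$ and
\[
L(v)=\log\{1+(1+c)(e^v-1)\},\qquad h(\xi)=\frac{L(\rho\xi)}{1+\rho}.
\]
Since $\log(1+\rho)\ge\rho\log2>2\rho/3$, the function $h$ is defined for $\xi\ge-2/3$. It is concave, $h(0)=0$, and
\begin{equation}\label{eq:hprime}
h'(\xi)=\frac{\rho}{1+\rho-e^{-\rho\xi}}=1-\frac1{1+\rho/2+(\rho/2)\coth(\rho\xi/2)} .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $a_1,a_2>0$ with $a_1+a_2=1$, and let $\gamma_l=1/4+a_l/2$. For $z\in\R$, put
\[
\xi_1=\frac{z+z^2/(2a_1)}{\gamma_1},\qquad\xi_2=\frac{-z+z^2/(2a_2)}{\gamma_2}.
\]
Then $\gamma_1h(\xi_1)+\gamma_2h(\xi_2)\ge0$ for every $c\ge1$.
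\end{lemma}

\begin{proof}
Note that $\xi_l\ge-a_l/(2\gamma_l)>-2/3$.

\emph{Step 1: reduction to two cases.} For $1\le j\le3/2$ and $\xi>-2/3$, let
\[
H_j(\xi)=\xi-\int_0^\xi\frac{v}{1+jv}\,dv .
\]
Take $j=1+\rho/2$. The quantity $(\rho/2)\coth(\rho\xi/2)$ is at least $1/\xi$ for $\xi>0$. For $-2/3<\xi<0$ it is at most $1/\xi<-j$. By \eqref{eq:hprime}, $h'\ge H_j'$ on the first range and $h'\le H_j'$ on the second. Hence $h\ge H_j$.

Next, $\partial_j^2H_j(\xi)=-\int_0^\xi2v^3(1+jv)^{-3}dv\le0$, so $H_j$ is concave in $j$. It therefore suffices to prove
\[
F_j(z):=\gamma_1H_j(\xi_1)+\gamma_2H_j(\xi_2)\ge0\qquad\text{for }j=1\text{ and }j=3/2 .
\]
Put $\sigma=a_1-a_2$, $m=a_1a_2=(1-\sigma^2)/4$, $A_1=z+a_1$ and $A_2=z-a_2$. Then $\xi_l=(A_l^2-a_l^2)/(2a_l\gamma_l)$, and
\[
A_1A_2=z^2+\sigma z-m,\qquad\gamma_1A_2+\gamma_2A_1=z+\sigma/4,\qquad\gamma_1A_1+\gamma_2A_2=z+3\sigma/4 .
\]

\emph{Step 2: $j=1$.} Here $H_1(\xi)=\log(1+\xi)$, and $1+\xi_l=P_l/(2a_l\gamma_l)$ with $P_l=A_l^2+a_l/2$. Using $\gamma_1a_2+\gamma_2a_1=1/4+m$ and $\gamma_1-\gamma_2=\sigma/2$, we find
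\[
F_1'(z)=\frac{2\gamma_1A_1}{P_1}+\frac{2\gamma_2A_2}{P_2}=\frac{2z(z+\sigma/2)(z+3\sigma/4)}{P_1P_2}.
\]
So $F_1$ attains its minimum at $z=0$ or at $z=-3\sigma/4$. We have $F_1(0)=0$. At the other point $P_1=P_2=1/2+\sigma^2/16$, and $\gamma_{1,2}=1/2\pm\sigma/4$ gives
\begin{align*}
F_1(-3\sigma/4)&=\log(1+\sigma^2/8)-\gamma_1\log\{(1+\sigma)(1+\sigma/2)\}-\gamma_2\log\{(1-\sigma)(1-\sigma/2)\}\\
&=\log(1+\sigma^2/8)-\sum_{l\ge1}\frac{4^{-l}-(l-1)}{2l(2l-1)}\,\sigma^{2l}.
\end{align*}
The first two terms of the series are $\sigma^2/8$ and $-5\sigma^4/64$, and the remaining terms are nonpositive. Since $\log(1+\sigma^2/8)\ge\sigma^2/8-\sigma^4/128$, the expression is nonnegative.

\emph{Step 3: $j=3/2$.} Here $H_{3/2}'(\xi)=1/3+(2/3)(1+3\xi/2)^{-1}$. Also $1+3\xi_l/2=3P_l/(4a_l\gamma_l)$, where now $P_l=A_l^2+m/3$. Thus
\[
F_{3/2}'(z)=\frac z{3m}+\frac89\Bigl(\frac{\gamma_1A_1}{P_1}+\frac{\gamma_2A_2}{P_2}\Bigr).
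\]
The identities of Step 1, together with $A_1^2+A_2^2=1+2A_1A_2$, give
\[
\gamma_1A_1P_2+\gamma_2A_2P_1=z\Bigl\{(z+\sigma)\Bigl(z+\frac\sigma4\Bigr)-\frac{2m}3\Bigr\},\qquad
P_1P_2=\Bigl(z^2+\sigma z-\frac{2m}3\Bigr)^2+\frac m3 .
\]
Substituting, and using $1-4m=\sigma^2$, we obtain
\[
F_{3/2}'(z)=\frac{z}{3mP_1P_2}\Bigl\{(z^2+\sigma z)^2+\frac m3\,(4z^2+6\sigma z+3\sigma^2)\Bigr\}.
\]
The quadratic form $4z^2+6\sigma z+3\sigma^2$ is positive definite. Hence $F_{3/2}(z)\ge F_{3/2}(0)=0$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:dual} and Theorem~\ref{thm:exact}}

\emph{Dual form.} For $t>0$ put $\phi_i=te_i+c_it^2e_i^2/2$. Then $\phi_i\ge-1/(2c_i)$, so
\begin{equation}\label{eq:dom}
u\phi_i\ge-2/(3c_i)>-\log(1+1/c_i)=\log(1-\pi_i)\qquad(0\le u\le4/3).
\end{equation}
For $W\ge0$ we have $\{(r+3D)W/2\}^{1/2}=\inf_{t>0}\{tW/2+(r+3D)/(4t)\}$. Therefore
\[
J_+(e)=\inf_{t>0}\frac1t\Bigl[\frac r4+\min_{D(w)\le r}\Bigl\{\sum_Sw_i\phi_i+\frac34D(w)\Bigr\}\Bigr].
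\]
The inner problem is convex, and $w=d$ is strictly feasible. Write its Lagrange multiplier as $1/u-3/4$, with $0<u\le4/3$. By strong duality and \eqref{eq:L}, the inner minimum equals $\sup_u\{u^{-1}\sum_SL_i(u\phi_i)-(1/u-3/4)r\}$. This proves \eqref{eq:dual}.

\emph{The interval is nonempty.} Given $t_1,t_2>0$, let $t=(1/t_1+1/t_2)^{-1}$ and $a_l=t/t_l$. With $\gamma_l$ as in Lemma~\ref{lem:pair}, take $u_l=a_l/\gamma_l\in(0,4/3)$. Then $u_lt_l=t/\gamma_l$ and $\sum_l\gamma_l(1-u_l)=0$. Let $\xi_{1i},\xi_{2i}$ be the values in that lemma for $z=c_ite_i$. We get
\[
t\{\Psi(e;t_1,u_1)+\Psi(-e;t_2,u_2)\}=\sum_S\{\gamma_1L_i(\xi_{1i}/c_i)+\gamma_2L_i(\xi_{2i}/c_i)\}\ge0 .
\]
Taking suprema over $u_1,u_2$ and then infima over $t_1,t_2$ gives $J_+(e)+J_+(-e)\ge0$. This completes the proof of Lemma~\ref{lem:dual}.

\emph{Tail bound.} If $e=0$, then $J_\pm=0$. Otherwise take the deterministic value $t=\{2r/V(e)\}^{1/2}$, for which $\sum_U\phi_i=t\sum_Ue_i+r$. By \eqref{eq:dom} and Lemma~\ref{lem:max}, with probability at least $1-e^{-r}$,
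\[
\sum_SL_i(u\phi_i)<r+u\Bigl(t\sum_Ue_i+r\Bigr)\qquad\text{for all }0<u\le4/3 .
\]
On this event $J_+(e)\le\sup_u\Psi(e;t,u)\le\sum_Ue_i+2r/t$, and $2r/t=\{2rV(e)\}^{1/2}$. The bound for $J_-$ follows on replacing $e$ by $-e$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $V(\bbeta)$ for $V\{e(\bbeta)\}$.

\begin{lemma}\label{lem:pilot}
Under the conditions of Theorem~\ref{thm:main}, $V(\wt\bbeta)\le(1+C\varepsilon)V_s$ with probability at least $1-e^{-r/\varepsilon}$.
\end{lemma}

\begin{proof}
\emph{One block.} Put $m=B/\varepsilon$, so that $1/q_i=md_i$. Since $m\le2C_0(k+r)/\varepsilon^2$, we have $\Omega(m)\le\omega^4$ with $\omega=(2C_0)^{1/4}\varepsilon$. Choose $\varepsilon_0$ so that $\eta:=24\omega\le1/2$.

Fix $\bbeta\in\Theta_s$. Let $f_i=c_i^{1/2}\{e_i(\bbeta)-e_i^*\}$ and $g_i=c_i^{1/2}\{e_i(\bbeta)+e_i^*\}$. Then
\[
\Delta_j(\bbeta):=Q_j(\bbeta)-Q_j(\bbeta^*)-V(\bbeta)+V_s=\sum_U(\delta_{ij}/q_i-1)f_ig_i .
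\]
Let $I=\{i:f_i^2/q_i\le\omega^2\|f\|^2\}$. The sum over $I$ has mean zero and variance at most $\omega^2\|f\|^2\|g\|^2$. Since $\bbeta-\bbeta^*$ has at most $2s$ nonzero entries, $\sum_{i\notin I}f_i^2\le\Omega(m)\|f\|^2/\omega^2\le\omega^2\|f\|^2$. By the Cauchy--Schwarz inequality, the sum over $i\notin I$ has absolute mean at most $2\omega\|f\|\|g\|$. Finally, $\|f\|\|g\|\le(\|f\|^2+\|g\|^2)/2=V(\bbeta)+V_s$. Markov's inequality gives
\begin{equation}\label{eq:block}
\Pp\bigl[|\Delta_j(\bbeta)|>\eta\{V(\bbeta)+V_s\}\bigr]\le1/8 .
\end{equation}

\emph{Uniformity.} We use two standard results. First, $K\ge s$ polynomials of degree at most two in $s$ variables have at most $(16eK/s)^s$ sign patterns (Warren's theorem; see \citealp{goldberg}). Second, if a class of events has at most $\mathcal N$ traces on any $B$ points, then its empirical frequencies in $B$ i.i.d. trials are all within $a$ of their probabilities, except with probability $8\mathcal Ne^{-Ba^2/32}$ \citep[Theorem 12.5]{dgl}.

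The samples $S_1,\dots,S_B$ are i.i.d. For a given value of $S_j$, the event in \eqref{eq:block} is determined by the signs of two quadratic polynomials in $\bbeta$. There are at most $e^k$ supports of size $s$, so $\mathcal N\le e^k(32eB/s)^s$. Take $a=1/4$. Since $s\le k$ and $B\ge C_0(k+r)/\varepsilon$, a large enough absolute $C_0$ gives
\[
8\mathcal Ne^{-B/512}\le e^{-B/1024}\le e^{-r/\varepsilon}.
\]
Outside an event of this probability, for every $\bbeta\in\Theta_s$ at most $3B/8$ blocks have the deviation in \eqref{eq:block}. Consequently
\begin{equation}\label{eq:med}
|M(\bbeta,\bbeta^*)-V(\bbeta)+V_s|\le\eta\{V(\bbeta)+V_s\}\qquad\text{for all }\bbeta\in\Theta_s .
\end{equation}

\emph{Conclusion.} Since $B$ is odd, $M$ is antisymmetric. By \eqref{eq:med} and $V(\bbeta)\ge V_s$,
\[
R(\bbeta^*)\le2\eta V_s,\qquad R(\bbeta)\ge(1-\eta)V(\bbeta)-(1+\eta)V_s .
\]
As a function of the fitted vector $(\bx_i^\top\bbeta)_{i\in U}$, which ranges over a finite union of subspaces, $R$ is lower semicontinuous and coercive. So the minimum is attained, and $V(\wt\bbeta)\le(1+3\eta)V_s/(1-\eta)$.
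\end{proof}

The sample $S_0$ is independent of $\wt\bbeta$, and $\pi_i^0\le1/2$. Also $\theta=\Tx^\top\wt\bbeta+\sum_U\wt e_i$. Applying Theorem~\ref{thm:exact} conditionally on the pilot gives
\[
\sup_{\vartheta\in\mathcal J}|\vartheta-\theta|\le\{2rV^0(\wt e)\}^{1/2}
\]
with probability at least $1-2e^{-r}$. By \eqref{eq:thin}, $V^0(\wt e)\le V(\wt\bbeta)/(1-\varepsilon)$. Lemma~\ref{lem:pilot} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{lemma}\label{lem:lin}
Let Assumption~\ref{ass} hold, and let $r\ge1$, $V=V(e)>0$ and $\Lambda=\Lambda(e)$. Put $W=\sum_Sd_ic_ie_i^2$. Then $\E|W/V-1|\le C\Lambda^{1/2}$, and
\[
\E\sup_{\vartheta\in[J_-(e),J_+(e)]}\Bigl|\vartheta-\sum_Sd_ie_i\Bigr|\le CV^{1/2}(\Lambda^{1/2}+r^{1/2}\Lambda).
\]
\end{lemma}

\begin{proof}
Let $t=(2r/V)^{1/2}$ and $z_i=c_ite_i$. Then $\sum_Uc_ie_i^2\min(1,|z_i|)\le\sqrt2\,\Lambda V$. In $W-V=\sum_U(\delta_id_i-1)c_ie_i^2$, the terms with $|z_i|\le1$ have total variance at most $V^2\Lambda/r$. The other terms have total absolute mean at most $3\Lambda V$. Hence
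\begin{equation}\label{eq:W}
\E|W-V|\le V(\Lambda/r)^{1/2}+3\Lambda V .
\end{equation}
Since $\Lambda\le1$, this proves the first claim.

Next, for all $z\in\R$, $0<u\le4/3$ and $c\ge1$,
\begin{equation}\label{eq:taylor}
h\{u(z+z^2/2)\}\le uz+u(1-u)z^2/2+Cuz^2\min(1,|z|).
\end{equation}
For $|z|\ge1/4$ this follows from $h(\xi)\le\xi$. For $|z|<1/4$ it follows from Taylor's theorem. Indeed, \eqref{eq:hprime} gives $h'(0)=1$ and $h''(0)=-1$, and shows that $h'''$ is bounded on $[-1/2,1/2]$ uniformly in $\rho$.

The $i$th summand in \eqref{eq:dual} equals $(d_i/c_i)\,h\{u(z_i+z_i^2/2)\}$, with $c=c_i$ in the definition of $h$. Let $W_1=\sum_Sd_ic_ie_i^2\min(1,|z_i|)$. Using \eqref{eq:taylor} and $r/t=tV/2$, we obtain
\begin{align*}
\Psi(e;t,u)-\sum_Sd_ie_i&\le\frac t2\Bigl\{(1-u)(W-V)-\frac{(1-u)^2}uV\Bigr\}+CtW_1\\
&\le\frac t2|W-V|+CtW_1 .
\end{align*}
The last bound does not depend on $u$ or on the sign of $e$. It therefore bounds both $J_+-\sum_Sd_ie_i$ and $\sum_Sd_ie_i-J_-$. Now take expectations, using \eqref{eq:W} and $\E W_1\le\sqrt2\,\Lambda V$.
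\end{proof}

The event of Lemma~\ref{lem:pilot} has probability tending to one, and we condition on a pilot in this event. Then
\[
V_s\le V(\wt\bbeta)\le V^0(\wt e)\le(1+C\varepsilon)V_s .
\]
Put $\bb=\wt\bbeta-\bbeta^*$ and $A=\sum_Uc_i(\bx_i^\top\bb)^2$. For small $\varepsilon$, the triangle inequality gives $A\le6V_s$. The functions
\[
\psi_i(v)=c_iv^2\min\{1,(r/V_s)^{1/2}c_i|v|\}
\]
satisfy $\psi_i(v+v')\le8\{\psi_i(v)+\psi_i(v')\}$. If $A>0$, write $f_i=f_i(\bb)$. The Cauchy--Schwarz inequality gives
\[
\sum_U\psi_i(\bx_i^\top\bb)\le CV_s\sum_Uf_i^2\min\{1,(rd_if_i^2)^{1/2}\}\le CV_s\,\Omega(r)^{1/2},
\]
and the same bound is trivial if $A=0$. Together with \eqref{eq:thin}, this yields
\[
\Lambda^0(\wt e)\le C\{\Lambda(e^*)+\Omega(r)^{1/2}\}=o(r^{-1/2}),
\]
uniformly over such pilots. Lemma~\ref{lem:lin}, applied to $S_0$, now gives $\wh V/V_s\to1$ in probability and
\begin{equation}\label{eq:Z}
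\wh\theta-\theta=\sum_U(\delta_{i0}d_i^0-1)\wt e_i+o_p(V_s^{1/2}).
\end{equation}
The summands are conditionally independent and centered, with total variance $V^0(\wt e)$. They are bounded by $c_i^0|\wt e_i|$, so $\Lambda^0(\wt e)\to0$ implies Lindeberg's condition. This proves asymptotic normality.

Suppose that $V_s/V_p\to1$. By the Pythagorean identity for weighted least squares,
\[
A\le2\{V(\wt\bbeta)-V_p\}+2(V_s-V_p)=o(V_s).
\]
Replacing $\wt e$ by $e^*$ in \eqref{eq:Z} changes the sum by a term with conditional mean zero and conditional variance at most $2A$. Finally, unconditionally, the variables $\delta_{i0}d_i^0-\delta_id_i$ are independent and centered. Since $\delta_{i0}\le\delta_i$, their variances are $d_i^0-d_i\le2\varepsilon c_i$. So $\delta_{i0}d_i^0$ may be replaced by $\delta_id_i$ at a cost of $o_p(V_s^{1/2})$. This proves \eqref{eq:exp}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

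Since $V_s\le V(y)$, it suffices to prove the claim with $V(y)$ in place of $V_s$. Write $z=z_\alpha$. Then $z>1/2$, $z^2=o(n)$ and $\log(1/\alpha)\le Cz^2$. Put $\rho_i=1/c_i\le1$ and $K=\sum_U\rho_i\ge n$. Independently of $S$, draw
\[
y_i=\rho_i(\mu+Z_i),\qquad Z_i\sim N(0,1),\qquad\mu\sim N\{0,(z\sqrt n)^{-1}\},
\]
with $\mu,Z_1,\dots,Z_N$ independent. Given $S$ and the sampled outcomes, $\theta$ is normal with variance
\[
v(S)=\frac{(\sum_{U\setminus S}\rho_i)^2}{|S|+z\sqrt n}+\sum_{U\setminus S}\rho_i^2 .
\]
The quantities $|S|$, $\sum_{U\setminus S}\rho_i$ and $\sum_{U\setminus S}\rho_i^2$ have means $n$, $n$ and $K-n$. By negative correlation, each has variance at most $n$. Hence $v(S)/K\to1$ in probability.

Choose $\eta\in(0,1)$ with $\kappa'=\kappa(1+2\eta)/(1-\eta)<1$. Among intervals of a given length, the one centered at the mean has the largest normal probability. With $\bar\Phi$ the standard normal tail function, it follows that under the joint law
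\[
\Pp\{|\check\theta-\theta|>\kappa z(1+2\eta)K^{1/2}\}\ge\{1-o(1)\}\,2\bar\Phi(\kappa'z)\ge\{1-o(1)\}\,\alpha\,e^{(1-\kappa'^2)/8},
\]
uniformly in $\check\theta$. The last step uses that $\bar\Phi(x)e^{x^2/2}$ is decreasing.

Also $V(y)^{1/2}\le|\mu|K^{1/2}+(\sum_U\rho_iZ_i^2)^{1/2}$. The last term is a $1$-Lipschitz function of $Z$ with mean at most $K^{1/2}$. Gaussian concentration gives
\[
\Pp\{V(y)^{1/2}>(1+2\eta)K^{1/2}\}\le2e^{-\eta^2z\sqrt n/2}+e^{-\eta^2n/2}=o(\alpha).
\]
Thus $\Pp\{|\check\theta-\theta|>\kappa zV(y)^{1/2}\}>\alpha$ under the joint law for large $n$, and hence for some fixed $y$. \qed

\subsection{Proof of Proposition~\ref{prop}}

Define $\bar\pi_i$ by $1/\bar\pi_i-1=c_i/(1-\varepsilon)$. Then $\bar\pi_i\le(1-\varepsilon/2)\pi_i$. The odds of $\bar\pi$ and $\pi$ are proportional, so the two Poisson designs have the same conditional laws given the stratum sample sizes.

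Independently of $S$, draw $m_1,\dots,m_H$ with the law of the stratum sample sizes under $\bar\pi$. Chernoff's bound gives
\[
\Pp(m_h>n_h\text{ for some }h)\le\sum_he^{-\varepsilon^2n_h/8}\le e^{-r}.
\]
The law of independent Bernoulli variables given their sum is stochastically increasing in that sum \citep{efron}. Stochastically ordered laws admit an ordered coupling \citep{strassen}. So when $m_h\le n_h$, we can draw a subset $\bar S_h$ of $S\cap U_h$ having the conditional Poisson law of size $m_h$. For simple random sampling, this is a uniformly chosen subset. When $m_h>n_h$, define $\bar S_h$ by an independent draw from that law, for the analysis only.

Doing this independently across strata makes $\bar S=\bigcup_h\bar S_h$ exactly a Poisson sample with probabilities $\bar\pi$. It is contained in $S$ with probability at least $1-e^{-r}$. For $\bar\pi$, the optimal variance is $V_s/(1-\varepsilon)$. The vectors $f(\bb)$ are unchanged and $1/\bar\pi_i\le2d_i$, so $\Omega$ is at most doubled. Apply Theorem~\ref{thm:main} to $\bar S$, and report an arbitrary value if some $m_h>n_h$. \qed

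\end{document}
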